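# Hiding Who Listens to Whom in Exact Nash Equilibrium Seeking on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $m$ players can converge exactly to a Nash equilibrium while keeping their communication graph $(\epsilon,\delta)$-differentially private from an eavesdropper who hears every broadcast. Suppose that at least $\kappa$ arcs cross every cut in each direction. When the two directions are balanced up to a constant factor, the optimal $\delta$ has order $\min\{1,\ln m/\kappa\}$, for $\kappa$ and $e^\epsilon$ up to a fixed power of $m$. Without balance, every algorithm has $\delta\ge 1/2-o(1)$, even for $\kappa=m^{c/\ln\ln m}$ and $\epsilon=\frac12\ln m$. We also characterize the families of graphs that can be hidden completely.

## I. Introduction

In distributed Nash equilibrium (NE) seeking, players learn about each other's decisions through a network. Wang and Başar [1] give an algorithm for directed, unbalanced networks in which each player sends one noisy message to all its listeners and needs to know only whom it listens to. They describe a networked game by its action sets, its costs and its graph, and they study differential privacy (DP) when one cost changes. It is natural to change the graph instead. Listening to a broadcast is a passive act, and a firm may wish to conceal which competitors it monitors. Moreover, the NE does not depend on the graph. The usual obstruction to exact convergence under DP, namely that the limit reveals the data [2], is therefore absent.

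Several works protect network topology. The authors of [3] add noise to the outputs of a given consensus dynamics, and the authors of [4] use feedback to make its topology unidentifiable. Neither gives a limit that holds for all algorithms. Edge DP [5] has been used to release statistics of a network [6], but there the network does not have to carry the computation. Topology-hiding broadcast [7]–[9] is closest in purpose. It hides the graph from corrupted participants, whereas our adversary observes all traffic. To our knowledge, no general bounds were known for this adversary.

This paper shows that the achievable privacy depends on the balance of the graph. On balanced $\kappa$-connected graphs, random pruning followed by the iteration of [1] achieves $\epsilon=0$ and $\delta=O(\ln m/\kappa)$ (Theorem 1), and this order is optimal (Theorem 3). Our main result concerns unbalanced graphs (Theorem 4). For every $\eta>0$, a number of players polynomial in $\kappa$ and $e^\epsilon$ forces $\delta\ge\frac12\kappa^{-\eta}$, and slightly more players force $\delta\ge\frac12-o(1)$. This is not due to a shortage of alternative routes: with a sufficiently large $\epsilon$, order $1/\kappa$ is attainable on all $\kappa$-connected graphs (Theorem 2).

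The pruning step is an application of graph sampling [10]–[12]. The lower bounds start from the product structure of communication protocols [13], [14], and they alternate series and parallel connections in the manner of [15]. The new ingredient is a construction that doubles the connectivity of a subnetwork while barely increasing what the eavesdropper learns about it.

**Notations:** We write $[m]=\{1,\dots,m\}$, with $m\ge3$, and $x_+=\max\{x,0\}$. Probability laws are denoted by $P,P',\dots$, and their densities with respect to a common measure by $p,p',\dots$. For $\Lambda\ge1$, let $H_\Lambda(P,P')=\int(p-\Lambda p')_+$. This quantity is jointly convex, and $H_1$ is the total variation distance. We abbreviate "almost surely" as a.s.

## II. Problem Formulation and Preliminaries

### A. On Games and Communication Graphs

Player $i$ chooses $x_i\in\mathbb R^{d_i}$ to minimize a cost $f_i(x_i,x_{-i})$ that only it knows. Let $F_i=\nabla_{x_i}f_i$ and $\phi=(F_1,\dots,F_m)$. All games satisfy the following assumption, so they have a unique NE $x^*$, with $\phi(x^*)=0$.

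**Assumption 1.** Each $f_i$ is convex and differentiable in $x_i$. The map $\phi$ is Lipschitz, and $\langle\phi(x)-\phi(y),x-y\rangle\ge\mu\|x-y\|^2$ for some $\mu>0$.

A graph $G$ is given by in-neighbor sets $N_i\subseteq[m]\setminus\{i\}$. If $j\in N_i$, then $j\to i$ is an arc and $i$ is its *listener*. For a nonempty proper subset $S$ of $[m]$, let $\mathrm{out}(S)$ count the arcs from $S$ to $S^c$. The graph is *$\kappa$-connected* if $\mathrm{out}(S)\ge\kappa$ for all such $S$. It is *$\beta$-balanced* [16] if $\mathrm{out}(S)\le\beta\,\mathrm{out}(S^c)$ for all such $S$. We denote the class of $\kappa$-connected graphs by $\mathbb G(m,\kappa)$ and its $\beta$-balanced members by $\mathbb G(m,\kappa,\beta)$.

**Remark 1.** Give all arcs of a strongly connected graph the same weight, and let $u>0$ be the left null vector of its Laplacian, as in [1]. Sending $u_i$ along every arc $j\to i$ is a circulation. Hence the graph is $\beta$-balanced with $\beta=\max_i u_i/\min_i u_i$.

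We use three known results.

**Lemma 1** ([17]). Let a connected undirected multigraph have $m$ vertices, and let $a$ be a positive integer. At most $m^{2a}$ cuts have size at most $a$ times the minimum.

**Lemma 2** ([18]). A $\kappa$-connected graph contains $\kappa$ arc-disjoint spanning trees directed away from any given root. It also contains $\kappa$ arc-disjoint spanning trees directed toward that root.

**Lemma 3** ([19]; see [1, Lemma 1]). Let $U^k\ge0$ be adapted to $\mathcal F^k$, with $\mathbb E[U^{k+1}\mid\mathcal F^k]\le(1+a^k-q^k)U^k+b^k$. Suppose that $a^k,b^k,q^k\ge0$ are deterministic, $\sum_k(a^k+b^k)<\infty$ and $\sum_kq^k=\infty$. Then $U^k\to0$ a.s.

### B. On Differential Privacy of the Graph

An *algorithm* uses one public random seed and one private seed per player, all independent. In every round, player $i$ holds a decision $x_i^k$ and broadcasts a message. Both are measurable functions of $f_i$, $N_i$, its own seed, the public seed, and the earlier messages of $N_i\cup\{i\}$.

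The rules are defined for every $N_i$ and may depend on $m$, $i$, the round and the class of graphs. Seeds and messages lie in arbitrary standard Borel spaces. Measurability in $f_i$ is needed only for the parametric costs (4) below.

The *observation* $\mathcal O$ consists of the public seed and all messages, labeled by sender and round. For a fixed game, $P_G$ denotes its law on the graph $G$.

**Definition 1.** An algorithm is *exact* on a class $\mathbb G$ if $x_i^k\to x_i^*$ a.s. for every player, every game and every $G\in\mathbb G$.

**Definition 2.** Two graphs are *adjacent* if they differ in one arc. An algorithm is *$(\epsilon,\delta)$-private* on $\mathbb G$ if, for every game, all adjacent $G,G'\in\mathbb G$ and all measurable $A$,
$$P_G(A)\le e^\epsilon P_{G'}(A)+\delta .$$
Equivalently, $H_{e^\epsilon}(P_G,P_{G'})\le\delta$. We write $\delta^*(\mathbb G,\epsilon)$ for the infimum of such $\delta$ over algorithms that are exact on $\mathbb G$.

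## III. An NE Seeking Algorithm That Protects the Graph

Player $i$ keeps an estimate $x_{(i)}^k$ of the whole decision vector, and its decision is the $i$th block of that estimate. Let $\hat F_i$ equal $F_i$ in block $i$ and zero elsewhere.

---

**Algorithm 1: NE seeking on a randomly pruned graph**

Parameters: retention probability $\rho$, stepsizes $\lambda^k>0$, weakening factors $\gamma^k>0$ and noise levels $\nu^k\ge0$.

1. Player $i$ forms $R_i\subseteq N_i$ by keeping each in-neighbor independently with probability $\rho$.
2. Player $i$ sets $T_i=\{i\}$. For $m-1$ rounds, it broadcasts $T_i$ and then adds to $T_i$ the sets received from $R_i$.
3. If $T_i\ne[m]$, player $i$ resets $R_i=N_i$.
4. Starting from $x_{(i)}^0=0$, player $i$ repeatedly broadcasts $x_{(i)}^k+\zeta_i^k$, where $\zeta_i^k$ has independent $\mathrm{Lap}(\nu^k)$ entries, and updates
$$x_{(i)}^{k+1}=x_{(i)}^k+\frac{\gamma^k}{m}\sum_{j\in R_i}\big(x_{(j)}^k+\zeta_j^k-x_{(i)}^k\big)-\lambda^k\hat F_i(x_{(i)}^k).\tag{1}$$

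---

**Remark 2.** Step 4 is the iteration of [1]. Its noise is allowed but is not needed for graph privacy. Steps 2 and 3 preserve exactness when the sample is unlucky.

## IV. A General Impossibility Result

Throughout this section the algorithm is arbitrary. List its messages one at a time, ordering each round by sender. Let $\mathcal O_\tau$ consist of the public seed and the first $\tau$ messages, and let $\mathcal O_\infty=\mathcal O$. The next lemma is the standard product property of protocols [13], [14].

**Lemma 4.** Fix a game and partition the players into groups. Let $\xi_a$ determine the in-neighbor sets and private seeds of group $a$. Suppose that the $\xi_a$ and the public seed are independent. Then, for every $\tau\le\infty$, the $\xi_a$ are conditionally independent given $\mathcal O_\tau$. The conditional law of $\xi_a$ changes only when a member of group $a$ speaks.

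*Proof.* Given $\mathcal O_{\tau-1}$, the next message is a function of a single $\xi_a$. Conditioning on it preserves independence and leaves the other conditional laws unchanged. This proves the claims for finite $\tau$. For bounded $g_a$, martingale convergence extends the identity $\mathbb E[\prod_ag_a(\xi_a)\mid\mathcal O_\tau]=\prod_a\mathbb E[g_a(\xi_a)\mid\mathcal O_\tau]$ to $\tau=\infty$. ∎

Let $Q$ be the law of $\mathcal O$ when the $N_i$ are independent uniformly random sets. All densities are taken with respect to $Q$. Bayes' rule and Lemma 4 give
$$p_G(\mathcal O)=\prod_{i=1}^mq_i(\mathcal O,N_i(G)),\qquad q_i(\mathcal O,N)=2^{m-1}\,\mathbb P(N_i=N\mid\mathcal O).\tag{2}$$

Now consider a random graph whose groups draw their in-neighbor sets independently, and let $P$ be its observation law. Give some groups an alternative distribution. Let $P_T$ be the law when the groups in $T$ *switch* to their alternatives. Averaging (2) group by group yields
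$$\frac{p_T}{p}=\prod_{a\in T}\frac{p_{a}}{p}\quad\text{on }\{p>0\},\tag{3}$$
where $p_a=p_{\{a\}}$.

Exactness enters through the Cournot games
$$f_i(x)=x_i\Big(\sum_{j}x_j-b_i\Big),\qquad x_i^*=b_i-\frac1{m+1}\sum_jb_j,\qquad b\in\mathbb R^m.\tag{4}$$
They satisfy Assumption 1. Call $G^\circ$ a *hybrid* of $G_1,\dots,G_r$ if each player's in-neighbor set in $G^\circ$ equals its in-neighbor set in some $G_l$.

**Lemma 5.** The following holds in the game (4) for almost every $b$. If the algorithm is exact on $\{G_1,\dots,G_r\}$ and some hybrid of these graphs is not strongly connected, then $\prod_lp_{G_l}=0$ holds $Q$-a.s.

*Proof.* For each graph $G^\circ$ that is not strongly connected, choose a nonempty proper set $C$ that no arc enters. Choose also $j\in C$ and $i\notin C$, and let $E$ be the event $\{x_j^k\to x_j^*\}$.

On $G^\circ$, the decisions of $j$ do not depend on $b_i$, whereas $x_j^*$ is injective in $b_i$. With the other parameters fixed, the events $E$ for different $b_i$ are thus disjoint sets of seeds, and all but countably many are null. There are finitely many graphs. By Fubini's theorem, for almost every $b$, the event $E$ chosen for $G^\circ$ is null on $G^\circ$, simultaneously for all $G^\circ$. Fix such a $b$.

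Let $G^\circ$ be the hybrid in the statement, and choose $l$ with $N_j(G_l)=N_j(G^\circ)=:N$. The event $E$ is determined by $\mathcal O$, $N_j$ and the seed of $j$. By Lemma 4, in the experiment defining $Q$, its probability given $\mathcal O$ and the graph has the form $c(\mathcal O,N_j)$.

Exactness gives $c(\cdot,N)=1$ a.s. on $\{p_{G_l}>0\}$. The choice of $b$ gives $c(\cdot,N)=0$ a.s. on $\{p_{G^\circ}>0\}$. By (2), both sets contain $\{p_{G_1}\cdots p_{G_r}>0\}$, which is therefore null. ∎

All lower bounds below use such a game. The next lemma shows that a switch at a random location costs almost no multiplicative privacy.

**Lemma 6.** Suppose that $n$ groups have alternatives and that $H_\Lambda(P_a,P)\le\theta$ for each of them. Let $\ell$ be a positive integer with $n\ge\Lambda\ell^2$. Let $P^{(h)}$ be the law when a uniformly random set of $h$ of these groups switches. Then there is a function $X$ on $\{p>0\}$ such that
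$$p^{(\ell)}\ge X_+^\ell\,p,\qquad H_1(P,P^{(1)})\le\mathbb E_P(1-X)_+\le\theta+\frac2\ell .$$

*Proof.* Put $r_a=\min\{p_a/p,\Lambda\}$ and $X=(\sum_ar_a-\ell\Lambda)/n$. Since $\mathbb E_Pr_a=1-H_\Lambda(P_a,P)$, we have $\mathbb E_P(1-X)\le\theta+1/\ell$.

Fix the observation and draw $\ell$ groups without replacement. Given the earlier draws, the next value $r_a$ has mean at least $X_+$. By (3), $p^{(\ell)}\ge X_+^\ell p$, and hence $\mathbb E_PX_+^\ell\le1$.

Because $x_+^\ell\ge\ell(x-1)_+$, it follows that $\mathbb E_P(X-1)_+\le1/\ell$. Therefore
$$\mathbb E_P(1-X)_+=\mathbb E_P(1-X)+\mathbb E_P(X-1)_+\le\theta+2/\ell .$$
Finally, $p^{(1)}\ge Xp$ gives the bound on $H_1$. ∎

We now build the graphs to which these lemmas will be applied. A *module* is a directed multigraph with a source and a sink, obtained from single arcs by series and parallel connections. It carries two distributions on the set of arcs that are present:

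- under *off*, no path of present arcs leads from source to sink;
- under *on*, there are at least $c$ arc-disjoint such paths, where $c$ is the *capacity*.

Distinct copies of a module are sampled independently given their states. The basic module $\mathcal B(M,h)$ consists of $M$ parallel arcs. None is present when it is off, and a uniformly random set of $h$ is present when it is on.

Given a module and integers $n\ge2$ and $\kappa$, connect $n$ copies in series to form a *branch*. Connect two branches in parallel between vertices $s$ and $t$, and call the result the *skeleton*. The *test network* is obtained as follows.

1. Replace each vertex by a *cluster* of at least $5\kappa+1$ players who all listen to each other.
2. Realize each skeleton arc as a possible arc between the corresponding clusters. Distinct skeleton arcs have distinct listeners.
3. For each pair $(v,v')$ such that the skeleton has an arc $v\to v'$, add $\kappa$ permanent *reverse* arcs from cluster $v'$ to cluster $v$.

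The skeleton has no more vertices than arcs. If it has $Z$ arcs, the construction is therefore possible for every $m\ge7\kappa Z$. Since listeners are distinct, arc-disjoint modules correspond to disjoint groups of players.

**Lemma 7.** If $\kappa$ arc-disjoint $s$–$t$ paths are present in the skeleton, the test network is $\kappa$-connected. If no $s$–$t$ path is present, it is not strongly connected.

*Proof.* Induction over series and parallel connections gives two facts. Every skeleton vertex lies on a directed $s$–$t$ path. Every simple $s$–$t$ path of the underlying undirected multigraph traverses all its arcs forward. By the second fact, reverse arcs create no path from cluster $s$ to cluster $t$, which proves the second claim.

For the first claim, $\mathrm{out}(S)\ge5\kappa$ if $S$ splits a cluster. If $S$ is a union of clusters and a reverse arc leaves it, then $\kappa$ reverse arcs do. In the remaining case, $S$ is closed under taking predecessors in the skeleton. It then contains $s$ and omits $t$, so each of the $\kappa$ paths leaves it. ∎

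**Proposition 1.** Suppose that the algorithm is exact on all graphs that arise when at most one of the $2n$ copies is off. Let $P$ be the observation law when all copies are on, and let $P_a$ be the law when only copy $a$ is off. If $H_\Lambda(P_a,P)\le\theta$ for all $a$, and $n\ge\Lambda\ell^2$ for a positive integer $\ell$, then
$$\theta\ge\frac12-\frac2\ell .$$

*Proof.* Let $P'$ be the law when one uniformly chosen copy in the first branch is off. Define $P''$ likewise for the second branch. By Lemma 6, both are within total variation distance $\theta+2/\ell$ of $P$.

Take any graph $G'$ contributing to $P'$ and any graph $G''$ contributing to $P''$. The first branch of $G'$ and the second branch of $G''$ form a hybrid with no $s$–$t$ path. By Lemmas 5 and 7, $p_{G'}p_{G''}=0$ a.s. Thus $p'p''=0$ a.s., and $1=H_1(P',P'')\le2\theta+4/\ell$. ∎

## V. Convergence and Privacy Analysis of Algorithm 1

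**Theorem 1.** Suppose that
$$\sum_k\lambda^k=\infty,\qquad\sum_k\Big((\gamma^k)^2+(\gamma^k\nu^k)^2+\frac{(\lambda^k)^2}{\gamma^k}\Big)<\infty .$$
Then Algorithm 1 is exact on all strongly connected graphs. With $\rho=\min\{1,3(1+\beta)\ln m/\kappa\}$, it is $(0,\delta)$-private on $\mathbb G(m,\kappa,\beta)$ for
$$\delta=\frac{3(1+\beta)\ln m+1}{\kappa}.$$

*Proof.* **Part I: The graph used in Step 4.** Suppose that none of its arcs enters a nonempty proper set $C$. Then no sampled arc entered $C$, so $T_i\subseteq C$ for all $i\in C$. All these players reset $R_i=N_i$, and hence no arc of $G$ enters $C$. This is a contradiction. The graph used in Step 4 is thus strongly connected, whichever sets $R_i\subseteq N_i$ Step 1 produced.

**Part II: Convergence.** We follow the argument of [1], adding weights $1/u_i$ to account for the unequal entries of the left eigenvector. Condition on Steps 1–3. Let $L$ have zero row sums and off-diagonal entries $L_{ij}=1/m$ for $j\in R_i$ and $0$ otherwise. Choose $u>0$ with $u^TL=0$ and $\sum_iu_i=1$.

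The matrix $L$ is Hurwitz on the invariant subspace $u^\perp$. Hence some inner product on $u^\perp$ satisfies $\langle y,Ly\rangle\le-\alpha\|y\|^2$ with $\alpha>0$. Put $\bar x=\sum_iu_ix_{(i)}$. Let $W$ be the squared norm of $(x_{(i)}-\bar x)_i$ in this inner product, summed over coordinates, and let
$$U=W+\sum_i\|\bar x_i-x_i^*\|^2/u_i .$$

Write $g_i=F_i(x_{(i)})$, and let $C$ denote varying constants. Lipschitz continuity gives $\|g-\phi(\bar x)\|^2\le CW$ and $\|g\|^2\le CU$. By (1), the block $\bar x_i$ moves by $-\lambda^ku_ig_i$ plus zero-mean noise. Expanding the squares, and dropping the index $k$ on the right, we get
$$\mathbb E[U^{k+1}\mid\mathcal F^k]\le U-2\mu\lambda\|\bar x-x^*\|^2-2\alpha\gamma W+C\lambda\sqrt{WU}+C(\gamma^2+\lambda^2)U+C\gamma^2\nu^2 .$$

Young's inequality bounds the square-root term by $\alpha\gamma W+C(\lambda^2/\gamma)U$. Since $\lambda\le\min\{\lambda,\gamma\}+\lambda^2/\gamma$, the sequence $\min\{\lambda^k,\gamma^k\}$ is not summable. Lemma 3 applies with $q^k$ a constant multiple of this sequence. Thus $U^k\to0$ a.s.

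**Part III: Privacy.** We may assume $\rho<1$. Let $G'$ be $G$ with one more arc, and use the same coins for their common arcs. If the extra arc is discarded and the sample of $G$ is strongly connected, the two executions coincide.

Let $v(S)=\mathrm{out}(S)+\mathrm{out}(S^c)\ge2\kappa$, and let $a=\lfloor v(S)/(2\kappa)\rfloor$. By Lemma 1, at most $2m^{2a+2}$ sets $S$ have a given value of $a$. Each has $\mathrm{out}(S)\ge2a\kappa/(1+\beta)$, so it loses all its outgoing arcs with probability at most $m^{-6a}$. Therefore
$$H_1(P_G,P_{G'})\le\rho+2\sum_{a\ge1}m^{2-4a}\le\rho+\frac1m\le\rho+\frac1\kappa .\qquad∎$$

## VI. Privacy Limits for All Exact Algorithms

### A. On Unrestricted Privacy Budgets

We first determine what can be hidden when $\epsilon$ is finite but arbitrarily large.

**Theorem 2.**

1) For a nonempty class $\mathbb G$ of graphs on $[m]$, the following are equivalent.

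- (a) Some algorithm is exact on $\mathbb G$ and, in each game, has the same observation law on all $G\in\mathbb G$.
- (b) Some algorithm is exact on $\mathbb G$ and, in each game, has mutually absolutely continuous observation laws on $\mathbb G$.
- (c) For every nonempty proper set $S$, there is a player $j\notin S$ such that $N_j(G)\cap S\neq\emptyset$ for all $G\in\mathbb G$.

2) For $1\le\kappa\le m-2$,
$$\frac1{\kappa+1}\le\inf_{\epsilon<\infty}\delta^*(\mathbb G(m,\kappa),\epsilon)\le\frac2\kappa .$$

*Proof.* 1) Clearly (a) implies (b). Suppose that (c) fails for $S$. For each $j\notin S$, choose $G_j\in\mathbb G$ in which $j$ hears nobody in $S$. Some hybrid of these graphs has no arc leaving $S$. By Lemma 5, $\prod_jp_{G_j}=0$ a.s., which contradicts (b).

Now assume (c). For each player $i$, repeated use of (c) gives an order $i=v_1,\dots,v_m$ in which every $v_r$ with $r>1$ hears an earlier player in every graph of $\mathbb G$. To deliver a message of $i$, use $m$ rounds. In round $r$, player $v_r$ broadcasts the message and all others send a blank. This simulates the complete graph with broadcasts that do not depend on $G$. Running (1) on the simulated graph proves (a).

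2) Let $G$ be complete, except that only players $2,\dots,\kappa+2$ hear player 1. For each such player $j$, let $G_j$ be $G$ without the arc $1\to j$. All these graphs are $\kappa$-connected, and in one hybrid of the $G_j$ nobody hears player 1. Lemma 5 and privacy give
$$1\le\sum_jP_G(p_{G_j}=0)\le(\kappa+1)\delta .$$

For the upper bound, pair the trees of Lemma 2. This fixes, for every $G\in\mathbb G(m,\kappa)$, strongly connected spanning subgraphs $R^1(G),\dots,R^\kappa(G)$ such that each arc belongs to at most two of them.

Replace Step 1 of Algorithm 1 as follows. The players flood their in-neighbor sets for $m-1$ rounds, using a finite alphabet. They then retain $R^r(G)$, where $r$ is uniform and public. Independently, with probability $\eta/m^2$ each, every flooding message is replaced by a uniform letter and every $R_i$ by a uniform subset of $N_i$. A player whose received data do not describe a $\kappa$-connected graph consistent with $N_i$ uses $N_i$ as its set before this replacement. Parts I and II of the proof of Theorem 1 give exactness.

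Let $G,G'$ be adjacent. With probability at least $1-2/\kappa-\eta$, the run on $G$ has no replacement and $R^r(G)$ avoids the differing arc. For any such $r$, the run on $G'$ reproduces the same flooding messages and retained sets with probability at least some $c(m,\eta)>0$, by making all $m^2$ replacements. The two continuations have the same law. Hence
$$P_G(A)\le c(m,\eta)^{-1}P_{G'}(A)+2/\kappa+\eta,$$
and $\eta\in(0,1)$ is arbitrary. ∎

In particular, for $\kappa\le m-2$, no exact algorithm on $\mathbb G(m,\kappa)$ satisfies pure $\epsilon$-DP for the graph.

### B. On Balanced Graphs

For moderate $\epsilon$, the logarithm in Theorem 1 is necessary.

**Theorem 3.** There is an absolute constant $m_0$ such that, for $m\ge m_0$, $\beta\ge2$ and $\max\{\kappa,e^\epsilon\}\le m^{1/7}$,
$$\frac1{30}\min\Big\{1,\frac{\ln m}\kappa\Big\}\le\delta^*(\mathbb G(m,\kappa,\beta),\epsilon)\le(3\beta+4)\min\Big\{1,\frac{\ln m}\kappa\Big\}.$$

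*Proof.* The upper bound follows from Theorem 1. The classes shrink as $\kappa$ grows, so it suffices to prove $\delta\ge\ln m/(25\kappa)$ for $\kappa\ge\ln m$. Smaller values of $\kappa$ are covered by the case $\kappa=\lceil\ln m\rceil$.

Use the test network for $\mathcal B(M,\kappa)$, with
$$M=\lceil e^\epsilon\kappa^2\rceil,\qquad\Lambda=m^{1/3},\qquad n=\lceil64\Lambda\rceil .$$
It needs at most $14\kappa nM=O(m^{19/21})$ players, so it exists for large $m$.

**Part I: Balance.** We use only graphs in which every copy has $\kappa$ present arcs, except possibly one copy that has at most one. These graphs are $\kappa$-connected by Lemma 7.

Suppose that $S$ splits $j$ clusters. Arcs within clusters contribute equally to $\mathrm{out}(S)$ and $\mathrm{out}(S^c)$. At most $2j$ copies touch a split cluster, and each has at most $2\kappa$ arcs, counting reverse arcs. All other copies contribute equally, except that the deficient copy may contribute a difference of at most $\kappa$. Thus
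$$|\mathrm{out}(S)-\mathrm{out}(S^c)|\le4\kappa j+\kappa\le\max\{\kappa,5\kappa j\}\le\min\{\mathrm{out}(S),\mathrm{out}(S^c)\}.$$
The graphs are therefore 2-balanced.

**Part II: Turning on one copy.** Let $P$ and $P_a$ be as in Proposition 1. Apply Lemma 6 with base law $P_a$. The groups with alternatives are the $M$ listeners of copy $a$, and switching a listener adds its arc. Privacy and convexity supply the hypothesis of the lemma, with $e^\epsilon$ and $\delta$ in the roles of $\Lambda$ and $\theta$. Switching $\kappa$ random listeners produces $P$. We obtain $X$ with
$$p\ge X_+^\kappa p_a,\qquad\mathbb E_{P_a}(1-X)_+\le\delta+2/\kappa .$$

Let $z=\ln m/(6\kappa)\le1/6$. Wherever $X\ge1-z$, we have $p\ge e^{-2z\kappa}p_a=p_a/\Lambda$. Markov's inequality then gives
$$H_\Lambda(P_a,P)\le P_a(X<1-z)\le(\delta+2/\kappa)/z .$$
By Proposition 1 with $\ell=8$, the right side is at least $1/4$. Hence $\delta\ge(\frac1{24}\ln m-2)/\kappa$, which suffices for large $m$. ∎

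### C. On Unbalanced Graphs

Without balance, high connectivity gives much less protection.

**Theorem 4.** Let $\kappa\ge2$ and $w\ge16$ be integers. If $m\ge e^\epsilon\kappa^{42\log_2w}$, then
$$\delta^*(\mathbb G(m,\kappa),\epsilon)\ge\tfrac12\,\kappa^{-30/w}.$$
In particular, $\delta^*(\mathbb G(m,\kappa),\epsilon)\ge\frac12-o(1)$ as $m\to\infty$, uniformly over $\epsilon\le\frac12\ln m$ and $2\le\kappa\le m^{1/(125\ln\ln m)}$.

*Proof.* We construct modules whose capacity doubles at each level, while the distinguishability of their two states grows by a factor of at most $e^{8/w}$. We measure distinguishability by a skewed Le Cam divergence (cf. [20]),
$$D_A(P,P')=\int\frac{(p-p')^2}{p+Ap'},\qquad A\ge1,$$
with $0/0=0$. It is jointly convex and nonincreasing in $A$. We need the following facts:
$$\frac{(p-p')^2}{p+Ap'}\ge\big(p-(A+2)p'\big)_+,\qquad D_A\le\Big(1+\frac1A\Big)H_1,\tag{5}$$
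$$D_1\le AD_A,\qquad D_1(P,P'')\le4D_1(P,P')+4D_1(P',P'').\tag{6}$$
The first inequality in (5) follows by multiplying out. The second follows by treating $p>p'$ and $p<p'$ separately. The first inequality in (6) is immediate. The second holds because $D_1$ lies between $\int(\sqrt p-\sqrt{p'})^2$ and twice that integral.

**Part I: The modules.** Let
$$d=\lceil\log_2\kappa\rceil,\qquad\ell=16w2^d,\qquad M=\lceil e^\epsilon\ell^2\rceil,\qquad\mathcal M_0=\mathcal B(M,1).$$
Obtain $\mathcal M_{r+1}$ from $\mathcal M_r$ in two steps.

- The module $\mathcal L_r$ consists of $w$ copies of $\mathcal M_r$ in parallel. When it is off, all copies are off. When it is on, a uniformly random pair is on and the rest are off.
- The module $\mathcal M_{r+1}$ consists of $w^8$ copies of $\mathcal L_r$ in series. When it is on, all copies are on. When it is off, each copy is independently off with probability $1/(1+B)$, conditioned on at least one being off. Here $B$ is defined by $(1+1/B)^{w^8}=1+1/w$.

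Bernoulli's inequality gives $B\ge w^9$. The module $\mathcal M_r$ has capacity $2^r$ and $w^{9r}M$ arcs.

Form the test network for $\mathcal M_d$ with $n=(w+2)\ell^2$. Since $\ell\le w^22^d$ and $d\le2\log_2\kappa$, the number of players needed is at most
$$28\cdot2^d(w+2)\ell^4w^{9d}e^\epsilon\le32\cdot2^{5d}w^{9d+9}e^\epsilon\le w^{21d}e^\epsilon\le m .$$

Fix an algorithm that is exact and $(\epsilon,\delta)$-private on $\mathbb G(m,\kappa)$. A *context* for a submodule specifies which skeleton arcs outside it are present. We require only that the branch not containing the submodule has $\kappa$ arc-disjoint present $s$–$t$ paths. By Lemma 7, the graph is then $\kappa$-connected whatever happens inside the submodule.

Let $\Delta_r$ be the maximum of $D_w(P_{\rm off},P_{\rm on})$ over all copies of $\mathcal M_r$ and all their contexts. By convexity, a bound that holds in every context also holds in a random context independent of the submodule. Privacy, Lemma 6 and (5) give
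$$\Delta_0\le(1+1/w)(\delta+2/\ell).\tag{7}$$

**Part II: The parallel step.** Fix a copy of $\mathcal L_r$ and a context. Let $P$ be the law when all its $w$ parts are off. Let $P_a$ and $P_{ab}$ be the laws when only part $a$, or only parts $a$ and $b$, are on. The average $\bar P$ of the $P_{ab}$ is the law when $\mathcal L_r$ is on. We claim that
$$D_{w^9}(P,\bar P)\le(1+5/w)\Delta_r.\tag{8}$$

Let $E=\{\bar p<p/w^6\}$. At a point of $E$, at most one part has $p_a\ge p/w^2$. Indeed, two such parts would give $p_{ab}\ge p/w^4$ by (3), and hence $\bar p\ge p/w^6$. For each of the other parts, of which there are at least $w-1$, (5) gives
$$\frac{(p-p_a)^2}{p+wp_a}\ge\Big(1-\frac2w\Big)p .$$
Summing over the parts and integrating over $E$ yields
$$(w-3)P(E)\le\sum_aD_w(P,P_a)\le w\Delta_r .$$
Thus $P(E)\le(1+4/w)\Delta_r$. On $E$, the integrand of $D_{w^9}(P,\bar P)$ is at most $p$, so $E$ contributes at most this amount.

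Outside $E$, we have $p+\bar p\le2w^6\bar p\le2w^{-3}(p+w^9\bar p)$. This region therefore contributes at most $2w^{-3}D_1(P,\bar P)$. Apply (6) to $P,P_a,P_{ab}$ and average over pairs to get $D_1(P,\bar P)\le8w\Delta_r$. The contribution is at most $16\Delta_r/w^2\le\Delta_r/w$, which proves (8).

**Part III: The series step.** If a state is off with prior probability $1/(1+A)$, Bayes' rule gives
$$\operatorname{Var}\big(\mathbb P(\text{on}\mid\mathcal O)\big)=\frac{A^2}{(1+A)^3}\,D_A(P_{\rm off},P_{\rm on}).\tag{9}$$

Fix a copy of $\mathcal M_{r+1}$ and a context. Let its $w^8$ parts be independently off with probability $1/(1+B)$, now without conditioning. Then $\mathcal M_{r+1}$ follows its off distribution with probability $1/(1+w)$ and its on distribution otherwise.

Let $Y_a^\tau$ be the probability that part $a$ is on, given $\mathcal O_\tau$. By Lemma 4, the conditional probability that all parts are on is $Y^\tau=\prod_aY_a^\tau$, and at most one factor changes at each step. All factors lie in $[0,1]$, so
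$$(Y^{\tau+1}-Y^\tau)^2\le\sum_a(Y_a^{\tau+1}-Y_a^\tau)^2 .$$
These processes are bounded martingales with constant initial values. Taking expectations and summing over $\tau$ gives $\operatorname{Var}Y^\infty\le\sum_a\operatorname{Var}Y_a^\infty$.

Apply (9) to both sides. Each part sits in an independent random context, and $B\ge w^9$, so (8) gives
$$\frac{w^2}{(1+w)^3}D_w(P_{\rm off},P_{\rm on})\le\frac{w^8}{B}\Big(1+\frac5w\Big)\Delta_r\le\frac1w\Big(1+\frac5w\Big)\Delta_r .$$
Consequently,
$$\Delta_{r+1}\le(1+1/w)^3(1+5/w)\Delta_r\le e^{8/w}\Delta_r.\tag{10}$$

**Part IV: Combination of the bounds.** By (5), Proposition 1 applies with $\Lambda=w+2$ and $\theta=\Delta_d$. Together with (7) and (10), it gives
$$\frac12-\frac2\ell\le e^{9d/w}\Big(\delta+\frac2\ell\Big).$$
Since $w\ge16$, we have $4/\ell=2^{-d}/(4w)\le e^{-9d/w}/(4w)$. Therefore
$$\delta\ge\tfrac12e^{-9d/w}-\frac4\ell\ge\tfrac12e^{-9d/w}\Big(1-\frac1{2w}\Big)\ge\tfrac12e^{-10d/w}\ge\tfrac12\kappa^{-30/w}.$$

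For the last assertion, take $w=\lceil\ln m\rceil$. In the stated range, $\kappa^{42\log_2w}\le\sqrt m$ for large $m$, and $(\ln\kappa)/w\to0$ uniformly. ∎

**Remark 3.** Take $\kappa=\lfloor m^{1/(125\ln\ln m)}\rfloor$. On 2-balanced graphs, Algorithm 1 has $\epsilon=0$ and a $\delta$ that decays faster than every power of $1/\ln m$. On general graphs of the same connectivity, every exact algorithm with $\epsilon\le\frac12\ln m$ has $\delta\ge\frac12-o(1)$. Theorem 2 shows that some restriction on $\epsilon$ is necessary for this conclusion. Random strongly connected subgraphs that rarely use any given arc always exist, but the players cannot find one privately.

## VII. Conclusions

Exact NE seeking leaks information about the communication graph, although the equilibrium does not depend on it. We have characterized the classes of graphs that can be hidden completely, determined the optimal order of $\delta$ under bounded imbalance, and shown that no comparable guarantee exists on unbalanced graphs. The lower bounds allow arbitrary messages and infinitely many rounds. They assume a computationally unbounded eavesdropper and no secret keys shared in advance. We have not proved an upper bound matching Theorem 4, and the optimal dependence on a growing imbalance $\beta$ remains open.
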